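# Communication Lower Bounds for Distributed Breadth-First Search and Additive Spanners in the Blackboard Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the cost of computing distances when the edges of an $n$-vertex graph are held by $s$ sites that share a blackboard. For spectral sparsifiers and multiplicative spanners, $s$ enters the cost only additively, and a bound of the same form, $\tilde O(n+s)$, has been stated for breadth-first search (BFS). We prove that this bound is impossible. For every $\epsilon>0$ there is a $\delta>0$ such that BFS, exact distance and directed reachability need $\min\{n^{2-\epsilon},sn^{\delta}\}$ bits when $s\ge n^\epsilon$. The lower bound allows randomization, unlimited interaction and an adaptive order of speakers. It holds even if each edge is given to one uniformly random site. For $s=n$ and depth $h\le n^{\delta}$, we prove a lower bound of $\Omega(nh^{1-\epsilon})$, which nearly matches the $O(n\log n+nh)$ bits used by polling every site at every level. We also extend the first bound to additive spanners with error up to $n^\delta$. In particular, $+2$-spanners cannot be constructed with $\tilde O(s+n^{3/2})$ bits.

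## 1 Introduction

Breadth-first search is a basic step in algorithms for shortest paths and graph spanners. When a graph is spread over many sites, the cost of this step often determines the cost of the whole algorithm.

In the *message passing* model, sites use private channels, and a BFS tree can be computed with $\tilde O(ns)$ bits [FWY20]. In the *blackboard* model, all sites see every message. This often turns the factor $s$ into an additive term. Spectral sparsifiers then cost $\tilde O(n+s)$ bits [CSWZ16], and $(2k-1)$-spanners cost $\tilde O(s+n^{1+1/k})$ bits [Zhu23].

Zhu [Zhu23] began the study of additive spanners in the blackboard model. For $+2$-spanners, that paper gives the upper bound $\tilde O(s+n\sqrt{n+s})$ and the lower bound $\Omega(s+n^{3/2})$, with an extra factor $\log s$ on the second term under edge duplication. It leaves the gap open. The upper bound relies on the statement that a BFS tree costs $\tilde O(n+s)$ bits [Zhu23, Theorem 9].

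However, the BFS protocol given there makes every site report at every level, while the analysis counts one report per site. A search to depth $h$ therefore costs $O(n\log n+sh)$ bits. Can a better protocol avoid asking the same sites again and again?

**Our Contributions.** We show that no protocol can. Table 1 summarizes the results.

| Problem | Sites | Previous lower bound | New lower bound | Upper bound |
|---|---|---|---|---|
| BFS, distance, reachability | $n\le s\le n^{2-\epsilon}$ | $s$ | $sn^\delta$ | $sh$ at depth $h$ |
| The same, at depth $h\le n^\delta$ | $s=n$ | $n$ | $nh^{1-\epsilon}$ | $nh$ |
| $+\beta$-spanner, $2\le\beta\le n^\delta$ | $n^{3/2}\le s\le n^{2-\epsilon}$ | $s$ | $sn^\delta$ | $n\sqrt s$ |

*Table 1: Bits in the blackboard model, up to logarithmic factors. Here $\epsilon>0$ is arbitrary and $\delta>0$ depends on $\epsilon$. All bounds hold with and without duplication.*

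Theorem 1 shows that a protocol with $n^{2-\epsilon}$ bits must use $sn^\delta$ messages. Thus Theorem 9 of [Zhu23] is false. Theorem 2 shows that level-by-level polling is nearly optimal for $s=n$, up to a polynomial depth. Both theorems hold for a random partition of the edges. As a by-product, we obtain a polynomial pass lower bound for *random-order* graph streams.

Theorem 3 shows that the lower bounds of [Zhu23] for additive spanners are polynomially far from the truth when there are many sites. Theorem 4 shows that its upper bound remains valid, with a modified protocol.

**Related Work.** [BO15] determined the blackboard complexity of set disjointness, on which the duplication lower bounds of [Zhu23] rest. [CCM08] developed lower bounds under random partitions. [KRZ21] proved an $\Omega(n)$ blackboard bound for all nontrivial graph problems in that setting. We know of no earlier blackboard lower bound for BFS that exceeds $n+s$ by more than logarithmic factors.

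The closest lower bounds concern graph streams. [GO16] showed that reachability needs $\Omega(\log n/\log\log n)$ passes with $\tilde O(n)$ memory, and [CGMV20] proved bounds of this type for random order. [AR20, CKP+21] proved near-quadratic memory bounds for up to $o(\sqrt{\log n})$ passes. [HLMT26] recently gave an algorithm with $n^{1/3+o(1)}$ passes. A pass lower bound does not by itself limit blackboard protocols, whose sites have unbounded memory and may speak in any order.

We use several earlier ideas. Paths with directions in convex position appear in [Hes03], and recursive substitution into such paths in [AB16, ABP17, AKNS24]. Selecting one of many overlapping instances by hidden gadgets on both sides comes from [AR20, CKP+21]. Our information argument builds on the direct sum for AND in [BJKS04]. The unbalanced recursion behind Theorem 2 is inspired by Bennett's reversible simulation [Ben89].

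## 2 Definitions and Notations

Each of $s$ sites holds a set of edges on a common set of $n$ vertices. The sets are disjoint in the *non-duplication* model and may overlap in the *duplication* model. A *$+\beta$-spanner* is a subgraph in which every distance grows by at most $\beta$.

We use the standard blackboard model. The board and the public coins determine who speaks next, when the protocol stops, and its output. A message is a nonempty word from a prefix-free set determined by the board. We count bits and messages in the worst case. The number of bits is at least the number of messages.

A protocol *works under random partition* if, for every graph, it is correct with probability at least $2/3$ when each edge goes to an independent uniform site. Every protocol for the non-duplication or the duplication model has this property.

In the problem $\mathrm{REACH}(n,h)$, the vertices are publicly divided into layers $0,\dots,h$, and each edge goes from one layer to the next. The task is to decide whether a given source in layer $0$ reaches a given sink in layer $h$. This happens exactly when their *undirected* distance is $h$. Hence lower bounds for $\mathrm{REACH}$ apply to undirected distances and BFS trees. An instance can be padded with isolated vertices and with a path after the sink.

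We write $|\cdot|$ for the Euclidean norm of a vector and measure information in nats.

## 3 Distributed Breadth-First Search

In this section, we prove the lower bounds for $\mathrm{REACH}$. We first explain the obstacles and then build the proof in steps.

**Challenges.** A BFS tree is easy to verify: once it is on the board, one bit from each site confirms it. It is also easy to find if the sites are merged into two parties. The cost must therefore come from the need to consult many sites in sequence. Round elimination does not apply directly, since the protocols in question have far more rounds than the graph has layers.

**Proposed Method.** We define a formula in which finding one true variable reveals where to look for the next. We fold this formula into a graph that has far fewer vertices than the formula has variables. We then plant some true variables, called needles, and prove two facts. A needle is unlikely to affect the board before enough of the needles that point to it have done so. Also, a short run of messages is unlikely to reach the owners of many specified needles. A counting argument combines these facts.

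**A Recursive Formula.** Fix integers $d,m\ge1$ and $k\ge2$. Let $A=\{1,\dots,k\}^d$ and $N=k^d$.

A *block* of rank $0\le j<m$ is one Boolean variable. A block of rank $j\ge m$ consists of the following blocks on disjoint variables:

- *selectors* $L_{a,c}$ and $R_{a,c}$ of rank $j-m$, for $a\in A$ and $1\le c\le N^{m-1}$;
- *data blocks* $D_{a,b}$ of rank $j-1$, for $a,b\in A$.

Its value is
$$\bigvee_{a\in A}\Big[\Big(\bigvee_c L_{a,c}\Big)\wedge\Big(\bigvee_b D_{a,b}\Big)\wedge\Big(\bigvee_c R_{a,c}\Big)\Big].$$

Every assignment to a single variable is *valid*. An assignment to a larger block is valid if it is valid on all sub-blocks and there is an *address* $a$ such that all selectors with first index other than $a$ are false.

**Folding the Formula into a Graph.** Define
$$h_j=2\quad(j<m),\qquad h_j=h_{j-1}+8h_{j-m}\quad(j\ge m).$$

**Lemma 1.** *For every $\ell$ there is a layered graph $H_\ell$ of depth $h_\ell$ with the following properties.*

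1. *Each variable $e$ of a rank-$\ell$ block has two edges $e^1,e^2$ of its own. The other edges are called wire edges.*
2. *Let $z$ be a valid assignment. Keep all wire edges, both edges of each true variable, and at most one edge of each false variable. Then the source reaches the sink if and only if the block is true under $z$.*
3. *If $k\ge k_0(d,m)$ and $\ell\ge d(m+2)$, then $H_\ell$ has at most $k^{(d+4)\ell}$ vertices.*

The proof is in Appendix A.1. Data blocks with different addresses share vertices and travel in different directions. A surface determined by the assignment prevents a path from gaining anything by changing direction.

**The Hard Distribution.** Define a tree $\mathcal T_j$ whose root has rank $j$. If $j<m$, it is a single leaf. Otherwise the root has children $\mathsf L,\mathsf D,\mathsf R$, with subtrees $\mathcal T_{j-m},\mathcal T_{j-1},\mathcal T_{j-m}$. The tree has depth at most $j$ and at most $3^j$ leaves. The *tip* of a node is the leaf reached from it by taking only $\mathsf D$-steps.

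We define two distributions together. A sample from $\nu_j$ is an assignment $z$ together with a true variable $e_\tau$, the *needle* of $\tau$, for each leaf $\tau$ of $\mathcal T_j$. A sample from $\mu_j$ is only an assignment. Let $\nu_j^0$ be the law of the assignment obtained from $\nu_j$ by making the needle at the root's tip false.

For $j<m$, the single variable is true under $\nu_j$ and false under $\mu_j$. For $j\ge m$, we proceed as follows.

- For $\nu_j$, choose $a,b,c,c'$ uniformly. Draw $L_{a,c}$, $D_{a,b}$ and $R_{a,c'}$ from $\nu$, and all other sub-blocks from $\mu$, independently and at the appropriate ranks. The three special blocks supply the needles of the three subtrees.
- Let $\lambda_j$ be the law of the assignment in the same experiment when $D_{a,b}$ is also drawn from $\mu$.
- Let $\mu_j^\otimes$ draw all sub-blocks independently from $\mu$.
- Set $\mu_j=(\nu_j^0+\lambda_j+\mu_j^\otimes)/3$.

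By induction, all these assignments are valid. The block is true under $\nu_j$ and false under $\nu_j^0$ and $\mu_j$. Moreover, $\nu_j^0\le3\mu_j$ pointwise for every $j$, and $\lambda_j,\mu_j^\otimes\le3\mu_j$ for $j\ge m$.

Consider the path from the root to a node $w$. Each step enters one child and passes over two others. For a $\mathsf D$-step, the tips of those two children are the *guards* of the step. For any other step, they are *rivals* of $w$.

For a leaf $\tau$ and a set $J$ of $\mathsf D$-steps on its path, let $B(\tau,J)$ consist of $\tau$, its rivals, and the guards of the steps in $J$. In $\mathcal T_\ell$, this set has at most $2\ell+1$ leaves. Write $z^B$ for $z$ with the needles of $B$ made false. The next lemma says that $z^B$ hides the position of $e_\tau$.

**Lemma 2.** *Let $B=B(\tau,J)$. Under $\nu_j$, every assignment $\zeta$ and variable $e$ satisfy*
$$\Pr[z^B=\zeta,\ e_\tau=e]\le 27^jN^{m-j-|J|}\mu_j(\zeta).$$

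*Proof.* The case $j<m$ is immediate. Let $j\ge m$, and let $\alpha$ be the factor in front of $\mu$ in the inductive bound for the child containing $\tau$.

If the first step is $\mathsf L$ or $\mathsf R$, then $e$ determines a selector, which is chosen with probability $N^{-m}$. Each of the other two special blocks loses exactly the needle at its tip, so its law becomes $\nu^0\le3\mu$. The probability is at most $9N^{-m}\alpha\mu_j^\otimes(\zeta)$.

If the first step is a $\mathsf D$-step in $J$, then $e$ determines $(a,b)$. The same argument gives $9N^{-2}\alpha\mu_j^\otimes(\zeta)$.

If it is a $\mathsf D$-step outside $J$, both special selectors are unchanged. The probability is at most $N^{-2}\alpha\lambda_j(\zeta\mid a)\le N^{-1}\alpha\lambda_j(\zeta)$.

In each case, the claim follows from $\lambda_j,\mu_j^\otimes\le3\mu_j$. ∎

We now define the input. Draw $z$ and its needles from $\nu_\ell$. Independently, give every edge of $H_\ell$ a uniform *owner*, and give every variable $e$ uniform values $\xi_e\in\{1,2\}$ and $X_e\in\{0,1\}$. The input graph contains:

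- all wire edges;
- both edges of each true variable;
- the edge $e^{\xi_e}$ of each false variable $e$ with $X_e=1$.

Each of these edges is held by its owner. By Lemma 1, this is a YES instance. Deleting both edges of the needle at the root's tip gives a NO instance. In both cases, the partition is uniform given the graph.

**Noticing a Needle.** Fix a deterministic protocol with at most $C$ bits and $M$ messages. We couple its runs on all inputs obtained by deleting needle edges.

Let $\Phi$ consist of $z$, the needles, $\xi$, and the owners of all non-needle edges. Given $\Phi$, the sets $Y_1,\dots,Y_s$ of non-needle edges held by the sites are independent, since they depend on disjoint sets of bits $X_e$.

Consider a board $\pi$ at which site $i$ speaks, and a set $Q$ of needle edges. Let $P(\pi,Q)$ be the law of the next message on input $Y_i\cup Q$, given $\Phi$ and given that this input produces the earlier messages of site $i$ in $\pi$. If this condition has probability zero, use any law on legal messages.

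Draw table entries $T(\pi,Q)\sim P(\pi,Q)$, coupling each one maximally with $T(\pi,\emptyset)$. Thus the two entries differ with probability equal to the total variation distance of their laws. Given $\Phi$, draw the entries independently for different boards and independently of the owners of the needle edges.

To run the protocol with some needle edges deleted, append $T(\pi,Q)$ at each board $\pi$, where $Q$ is the set of remaining needle edges owned by the speaker. The inputs of the sites stay independent after conditioning on any board. Hence, given $\Phi$ and all owners, this run has the law of the true transcript.

Let $\mathcal G$ be the event that all needle edges have distinct owners. Then
$$\Pr[\neg\mathcal G]\le 2\cdot9^\ell/s.\tag{1}$$

Consider the run with nothing deleted. A leaf $\tau$ is *noticed* at the first step at which the speaker owns an edge $f$ of $e_\tau$ and $T(\pi,\{f\})\ne T(\pi,\emptyset)$. If there is no such step, its notice time is infinite. On $\mathcal G$, at most one leaf is noticed per step. Also on $\mathcal G$, deleting edges of some needles does not change the run before the first of their leaves is noticed.

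**Lemma 3.** *Let $B=B(\tau,J)$. The probability that $\mathcal G$ holds and $\tau$ is noticed before all other leaves of $B$ is at most*
$$4\cdot18^\ell\sqrt{(M/s)\,C\,N^{m-\ell-|J|}}.$$

*Proof.* Fix $i\in\{1,2\}$ and let $f=e_\tau^i$. Let $\Pi_0$ be the run with all edges of the needles of $B$ deleted. Let $\Pi_1$ be the same run with $f$ restored. If the event in the lemma occurs and $\tau$ is noticed through $f$, then $\Pi_0\ne\Pi_1$.

Let $\omega$ consist of $\Phi$ and all owners. Given $\omega$, let $M_\omega$ be the expected number of messages that the owner of $f$ sends in $\Pi_0$. Let $I_\omega=I(X;\Pi_X)$, also given $\omega$, where $X$ is an independent uniform bit.

*From divergence to information.* Fix $\omega\in\mathcal G$. The two runs can separate only at a board $\pi$ where the owner of $f$ speaks. Let $p_0(\pi),p_1(\pi)$ be their probabilities of visiting $\pi$. Let $\Delta_\pi$ be the total variation distance between their next-message laws there. Summing over these boards,
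$$\Pr[\Pi_0\ne\Pi_1\mid\omega]\le\sum_\pi\min\{p_0,p_1\}\Delta_\pi .$$
The chain rule and Pinsker's inequality give
$$I_\omega\ge\sum_\pi\frac{p_0p_1}{p_0+p_1}\Delta_\pi^2\ge\frac12\sum_\pi\min\{p_0,p_1\}\Delta_\pi^2 .$$
By Cauchy–Schwarz, the first sum is at most $\sqrt{2M_\omega I_\omega}$. The run $\Pi_0$ is independent of the owner of $f$, so $\mathbb E M_\omega\le M/s$. A second use of Cauchy–Schwarz gives
$$\Pr[\mathcal G,\ \Pi_0\ne\Pi_1]\le\sqrt{2(M/s)\,\mathbb E I_\omega}.\tag{2}$$

*Bounding the information.* Let $\Pi'$ be the transcript on the input built from $z^B$ in place of $z$. Suppose that $\xi_{e_\tau}=i$ and that $X_{e_\sigma}=0$ for every $\sigma\in B\setminus\{\tau\}$. Then $(X_{e_\tau},\Pi')$ has the conditional law of $(X,\Pi_X)$. This event has probability $2^{-|B|}$, and $I_\omega$ does not depend on $\xi_{e_\tau}$. Therefore
$$\mathbb E I_\omega\le2^{|B|}\,I\big(X_{e_\tau};\Pi'\mid\omega,(X_{e_\sigma})_{\sigma\in B\setminus\{\tau\}}\big).\tag{3}$$

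Let $W$ consist of $z^B$, $\xi$ and all owners. For a fixed $W$, the transcript $\Pi'$ is a function of the bits $X_e$, which are independent of $\omega$. Order the variables uniformly at random, and define, for this fixed $W$,
$$\iota_W(e)=\mathbb E_{\text{order}}\ I\big(X_e;\Pi'\mid (X_{e'})_{e'\text{ before }e}\big).$$
The chain rule gives $\sum_e\iota_W(e)\le C$.

The bits are independent, so conditioning on more of the other bits cannot decrease the information about $X_e$. With probability $1/|B|$, the variable $e_\tau$ comes last among the needles of $B$. Thus the information in (3) is at most $|B|\,\mathbb E\,\iota_W(e_\tau)$.

The owners and $\xi$ are independent of $(z^B,e_\tau)$. Lemma 2 therefore gives
$$\mathbb E\,\iota_W(e_\tau)\le27^\ell N^{m-\ell-|J|}C.$$
Finally, $2^{|B|}|B|\le2\cdot12^\ell$. Substitute these bounds into (2) and sum over the two choices of $i$. ∎

**Lemma 4.** *Fix $q$ distinct leaves and an interval of $E$ steps. The probability that $\mathcal G$ holds and all $q$ leaves are noticed in this interval is at most $(2E/s)^q$.*

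*Proof.* For the $i$-th leaf, specify the step $t_i$ at which it is noticed and the edge $f_i$ through which this happens. There are at most $(2E)^q$ specifications.

Condition on everything except the owners of $f_1,\dots,f_q$. If $\mathcal G$ and the specification hold, we can reconstruct these owners by replaying the run. The speaker at step $t_i$ owns $f_i$. At any step, if the speaker is by then known to own a needle edge $f$, its message is $T(\pi,\{f\})$. Otherwise its message is $T(\pi,\emptyset)$, since no $f_i$ has any effect before step $t_i$.

Thus at most one of the $s^q$ equally likely tuples of owners fits the specification. ∎

**Counting Messages.** For $\kappa>1$, define
$$\Gamma_j=1\quad(j<m),\qquad\Gamma_j=\Gamma_{j-1}+(1-1/\kappa)\Gamma_{j-m}\quad(j\ge m).$$
This sequence is nondecreasing. Hence $\Gamma_j\le(2-1/\kappa)\Gamma_{j-1}\le\kappa\Gamma_{j-1}$ and $\Gamma_j\le2^j$.

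**Lemma 5.** *For every $\eta\in(0,1]$ there are $\gamma>0$ and $\ell_0$ with the following property. Let $\ell\ge\ell_0$, $s\ge10^\ell$ and $\kappa>1$. Let $g\ge1$ be an integer and $g'=\lceil\eta\ell\rceil$. Suppose a protocol decides reachability in subgraphs of $H_\ell$ under random partition, using $C\le10^{-5\ell}N^{\ell+g-m}$ bits and $M$ messages. Then*
$$M>\gamma s\big(\Gamma_\ell\,\kappa^{-g-g'}-1\big).$$

*Proof.* Let $\gamma=48^{-1/\eta}/4$. Divide the run into *epochs* of $\lceil\gamma s\rceil$ messages. For large $\ell$, this length is at most $2\gamma s$. Suppose the conclusion fails. Then there are fewer than $\Gamma_\ell\kappa^{-g-g'}\le2^\ell$ epochs, and $M/s\le2^\ell$.

Fix the coins so that the acceptance probabilities on our YES and NO inputs differ by at least $1/3$. The two coupled runs then differ with probability at least $1/3$. When they differ and $\mathcal G$ holds, the root's tip is noticed. Consider two bad events within $\mathcal G$.

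- Some leaf $\tau$ is noticed first in a set $B(\tau,J)$ with $|J|=g$. There are at most $6^\ell$ pairs $(\tau,J)$. By Lemma 3, each has probability at most $4\cdot12^{-\ell}$.
- Some $g'$ guards on the path to one leaf are all noticed in one epoch. By Lemma 4, this has probability at most $3^\ell\cdot4^\ell\cdot2^\ell(4\gamma)^{g'}\le2^{-\ell}$.

By (1), for large $\ell$ there is an outcome in $\mathcal G$ in which the root's tip is noticed and neither bad event occurs. Fix this outcome.

Call a node $w$ *early* if its tip is noticed, and is noticed before all rivals of $w$. Let $r_w$ be the epoch in which this happens. Let $\phi_w(r)$ count the $\mathsf D$-steps on the path to $w$ for which neither guard is noticed before epoch $r$ begins. We claim that every early node of rank $j$ satisfies
$$\Sigma_w:=\sum_{r=1}^{r_w}\kappa^{\,g+g'-\phi_w(r)}\ge\Gamma_j.\tag{4}$$

Let $w$ be an early leaf. When it is noticed, fewer than $g$ of its $\mathsf D$-steps have both guards unnoticed. Fewer than $g'$ of its guards are noticed in that epoch. Hence $\phi_w(r_w)\le g+g'$, and the last term of (4) is at least $1$.

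Now let $w$ be an early internal node. Its child $w\mathsf D$ has the same tip and the same rivals, so it is early. Compare the tips of the three children.

If the tip of $w\mathsf D$ is noticed first, then $\phi_{w\mathsf D}(r)=\phi_w(r)+1$ for all $r\le r_w$. Thus $\Sigma_w=\kappa\Sigma_{w\mathsf D}\ge\kappa\Gamma_{j-1}\ge\Gamma_j$.

Otherwise, by symmetry, suppose the tip of $w\mathsf L$ is noticed first. Then $w\mathsf L$ is early and $\phi_{w\mathsf L}=\phi_w$. The difference $\phi_{w\mathsf D}(r)-\phi_w(r)$ is $1$ for $r\le r_{w\mathsf L}$ and $0$ afterwards. Therefore
$$\Sigma_w=\Sigma_{w\mathsf D}+(1-1/\kappa)\Sigma_{w\mathsf L}\ge\Gamma_j.$$

This proves (4). The root is early and has $\phi=0$. So there are at least $\Gamma_\ell\kappa^{-g-g'}$ epochs, a contradiction. ∎

Two choices of parameters now give our main results. The calculations are in Appendices A.2 and A.3.

**Theorem 1 (Polynomially Many Messages per Site).** *For every $\epsilon\in(0,1)$ there is a $\delta>0$ such that the following holds for all large $n$, some $h\le n^\epsilon$, and all $s\ge n^\epsilon$. A protocol that solves $\mathrm{REACH}(n,h)$ under random partition with at most $n^{2-\epsilon}$ bits uses at least $sn^\delta$ messages. In particular, reachability, exact distance and BFS need $\min\{n^{2-\epsilon},sn^\delta\}$ bits.*

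**Theorem 2 (Level-by-Level Search Is Nearly Optimal).** *For every $\epsilon\in(0,1)$ there are $c,\delta>0$ such that the following holds whenever $c\le h\le n^\delta$ and $s\ge h^c$. A protocol that solves $\mathrm{REACH}(n,h)$ under random partition with at most $n^{1+\delta}$ bits uses at least $sh^{1-\epsilon}$ messages. In particular, if $h^c\le s\le n$, every such protocol uses at least $sh^{1-\epsilon}$ bits, whatever its budget.*

**Corollary 1.** *For every $\epsilon\in(0,1)$, a streaming algorithm for reachability with $n^{2-\epsilon}$ bits of memory and success probability $2/3$ needs $n^{\Omega_\epsilon(1)}$ passes, even if the stream is in uniformly random order.*

*Proof.* Take $s=\lceil n^{\epsilon/3}\rceil$. Each site shuffles its edges, so the concatenation of their lists is in uniformly random order. The sites simulate $p$ passes by writing $sp$ memory states. If $p\le n^{\epsilon/4}$, this takes at most $n^{2-\epsilon/3}$ bits. Apply Theorem 1 with $\epsilon/3$. ∎

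## 4 Additive Spanners in the Blackboard Model

In this section, we apply Theorem 1 to additive spanners of unweighted graphs. We then prove the upper bound of [Zhu23] without its BFS theorem.

**Lower Bound.** Repeating an instance in series increases the distance gap.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is a $\delta>0$ such that the following holds for all large $n$, all $s\ge n^\epsilon$ and all integers $0\le\beta\le n^\delta$. Constructing a $+\beta$-spanner needs $\min\{n^{2-\epsilon},sn^\delta\}$ bits in the blackboard model, with or without duplication.*

*Proof.* Let $\delta'$ be given by Theorem 1 for $\epsilon/2$, and set $\delta=\min\{\epsilon/8,\delta'/2\}$. Let $n'=\lfloor n/(\beta+1)\rfloor\ge n^{1-\epsilon/4}$.

Given an instance of $\mathrm{REACH}(n',h)$, join $\beta+1$ undirected copies by identifying each sink with the next source. Each site holds the copies of its own edges. The two ends are at distance $(\beta+1)h$ in a YES instance and at least $(\beta+1)(h+1)$ in a NO instance. A $+\beta$-spanner distinguishes these cases. It therefore costs at least
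$$\min\{(n')^{2-\epsilon/2},\,s(n')^{\delta'}\}\ge\min\{n^{2-\epsilon},sn^\delta\}.\qquad∎$$

**Upper Bound.** The construction of [Zhu23] keeps the edges of low-degree vertices and adds BFS trees. We let the searches share their polls and skip the levels that need none.

**Theorem 4.** *A $+2$-spanner can be constructed deterministically with $\tilde O(s+n\sqrt{n+s})$ bits, with or without duplication.*

*Proof.* Let $K=\lceil\sqrt{n+s}\rceil$. The sites take turns going through their edges. A site writes an edge if it is not yet on the board and some endpoint has fewer than $K$ edges there. At most $nK$ edges are written.

Call a vertex *heavy* if it now has at least $K$ edges on the board. All edges of every other vertex have been written. The board determines a greedy set of $O((n/K)\log n)$ roots that contains a neighbor of each heavy vertex.

Grow BFS trees from all roots together. A level without heavy vertices is expanded from the board alone. If a level contains a heavy vertex, that level and its two neighboring levels contain at least $K$ vertices. So each tree has at most $3n/K$ such levels.

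One poll of the sites advances every unfinished tree past its next such level. In a poll, each site writes one edge for each vertex it newly adds to a tree, followed by an end marker. The total cost is
$$\tilde O(s+nK+n^2/K+sn/K)=\tilde O(s+nK).$$

Output all written edges. If a shortest $u$–$v$ path has a missing edge, it contains a heavy vertex adjacent to some root. The tree of that root joins $u$ and $v$ with at most two extra edges. ∎

**Discussions.**

1. For $n^{3/2}\le s\le n^{2-\epsilon}$, a multiplicative $3$-spanner costs $\tilde O(s)$ bits [Zhu23], while a $+2$-spanner costs $sn^{\Omega_\epsilon(1)}$. This separates two problems whose optimal output sizes are both $\Theta(n^{3/2})$.
2. The extra cost does not come from edge duplication. Our lower bounds use no duplicates, and the upper bounds allow them.
3. As in [Zhu23], a site must spend a bit to report that it has nothing to add. If sites could speak unprompted and silence were free, even the term $\Omega(s)$ would disappear.

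## 5 Conclusions and Future Work

In this paper, we show that a blackboard does not make the number of sites an additive cost for BFS or additive spanners. For BFS with $n$ sites, polling every site at every level is nearly optimal up to a polynomial depth, even when the edges are placed at random.

Our exponents $\delta$ are small, and the exact complexity at unrestricted depth remains open. For $+2$-spanners with $n^{3/2}\le s\le n^{2-\epsilon}$, the remaining gap is between $sn^\delta$ and $\tilde O(n\sqrt s)$. It is also open whether the factor $h^{1-\epsilon}$ in Theorem 2 persists when the budget is nearly quadratic.

## A Distributed Breadth-First Search

This appendix proves Lemma 1 and Theorems 1 and 2.

### A.1 Proof of Lemma 1

A vertex consists of a layer $t$, a position $(x,y)\in\mathbb Z^d\times\mathbb Z$, and a label in $\{0,\dots,N^{m+1}\}$. Vertices with equal data are identified. The *velocity* of an edge is its change in $x$, and its *rise* is its change in $y$.

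Put $\Lambda=9^{m-1}$ and $V_j=(48\Lambda kd)^j$. We maintain three properties of $H_j$:

- the source and the sink have position $(0,0)$ and label $0$;
- every vertex is reachable from the source in the full graph $H_j$;
- all velocities have norm at most $V_j$, and all rises have absolute value at most $V_j^2$.

It follows that every vertex has $|x|\le h_jV_j$ and $|y|\le h_jV_j^2$.

**Construction.** For $j<m$, the graph is a path with edges $e^1,e^2$. All its positions and labels are zero.

For $j\ge m$, write $h=h_{j-1}$, $h'=h_{j-m}$, $V=V_{j-1}$ and $U=4kdV$. Then $h'\le h\le\Lambda h'$ and $V_j=12\Lambda U$. For $a\in A$, set
$$u_a=4Va,\qquad P_a(t,x)=2\langle u_a,x\rangle-t|u_a|^2 .$$
Index the $N^m$ points of the grid $4hV_{j-m}\{1,\dots,k^m\}^d$ as $q_{a,c}$. We have $|u_a|\le U$ and $|q_{a,c}|\le hU$.

The graph has nine consecutive stages. Stage 5 has length $h$, and every other stage has length $h'$. Within a stage, $t$ denotes the time since its start. A *wire* is a directed path.

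| Stage | Contents |
|---|---|
| 1 | For each $(a,c)$, a wire from the source to $(q_{a,c},0)$. |
| 2 | For each $L_{a,c}$, a copy of $H_{j-m}$ translated by $(q_{a,c},0)$. |
| 3, 4 | For each $(a,b,c)$, one wire from $(q_{a,c},0)$ to $(x,0)$ and then to $(x,P_a(0,x))$, where $x=hu_b$. |
| 5 | For each $D_{a,b}$, a copy of $H_{j-1}$ placed by the map (5). |
| 6, 7 | For each $(a,b,c)$, one wire from $(x,P_a(h,x))$ to $(x,0)$ and then to $(q_{a,c},0)$, where $x=h(u_a+u_b)$. |
| 8 | For each $R_{a,c}$, a copy of $H_{j-m}$ translated by $(q_{a,c},0)$. |
| 9 | For each $(a,c)$, a wire from $(q_{a,c},0)$ to the sink. |

In the copy for $D_{a,b}$, a vertex at time $t$ and position $(x_0,y_0)$ is placed at
$$x=x_0+hu_b+tu_a,\qquad y=y_0+P_a(t,x).\tag{5}$$
So the wires of stages 3 and 4 join the sink of $L_{a,c}$ to the source of $D_{a,b}$. Those of stages 6 and 7 join the sink of $D_{a,b}$ to the source of $R_{a,c}$.

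Copies keep their labels. The ends of each wire have label $0$. Its interior has a nonzero label that no other wire in the same stages uses.

A wire that moves from $\mathbf p$ to $\mathbf p'$ during one stage is at $\mathbf p+\theta(t)(\mathbf p'-\mathbf p)$ at time $t$, where $\theta(t)=\lfloor th/h'\rfloor/h$. All coordinates of $\mathbf p$ and $\mathbf p'$ are multiples of $h$, so these positions are integral. Each step increases $\theta$ by at most $\Lambda/h$.

The new wire edges have speed at most $3\Lambda U$ and absolute rise at most $3\Lambda U^2$. In stage 5, the corresponding bounds are $U+V$ and $(U+V)^2$. Thus the three properties are maintained, and the depth is $h+8h'=h_j$.

**Distinct Edges and Size.** The selector copies are vertex-disjoint, since their centers are at least $4hV_{j-m}$ apart. Data copies with the same $a$ are vertex-disjoint, since their centers stay at least $4hV$ apart.

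Data copies with different $a$ may share vertices, but they share no edge. Indeed, their velocities lie within $V$ of different vectors $u_a$, which are at least $4V$ apart. This proves part 1.

Counting layers, positions and labels gives at most $2N^{m+1}(3h_\ell V_\ell)^{d+2}$ vertices. Since $h_\ell\le2\cdot9^\ell$, we have $3h_\ell V_\ell\le(c_0k)^\ell$ for some $c_0=c_0(d,m)$. If $k\ge c_0^{d+2}$ and $\ell\ge d(m+2)$, the count is at most $k^\ell\cdot k^{(d+3)\ell}$. This proves part 3.

**Reachability.** If the block is true, a path runs through true blocks $L_{a,c},D_{a,b},R_{a,c'}$ and the wires joining them. The converse follows from the next claim with $\sigma=1$.

*Claim.* Fix a subgraph of $H_j$ as in part 2, and a bit $\sigma$. There are a function $\psi:\{0,\dots,h_j\}\times\mathbb R^d\to\mathbb R$ and a vertex set $Z$ with the following properties. Here the *height* of a vertex is $y-\psi(t,x)$.

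- (a) $\psi$ vanishes when $t\in\{0,h_j\}$ or $|x|\ge h_jV_j$. It is $V_j$-Lipschitz in $x$ and $V_j^2$-Lipschitz in $t$.
- (b) $Z$ contains every vertex of positive height and no vertex of negative height.
- (c) No edge of the subgraph leaves $Z$.
- (d) The source is in $Z$ if and only if $\sigma=1$. The sink is in $Z$ if and only if $\sigma=1$ and the block is true.

For $j<m$, take $\psi=0$. Let $Z$ be the set reachable from the source if $\sigma=1$, and let it be empty otherwise.

For $j\ge m$, let $a$ be an address of the assignment, and put
$$\sigma_1=\sigma\wedge\bigvee_cL_{a,c},\qquad\sigma_2=\sigma_1\wedge\bigvee_bD_{a,b}.$$
Apply the claim inductively to:

- every $L_{a',c}$, with bit $\sigma$;
- every $D_{a,b}$, with bit $\sigma_1$;
- every $R_{a,c}$, with bit $\sigma_2$;
- every $R_{a',c}$ with $a'\ne a$, with bit $1$.

*The function $\psi$.* Let $\psi_b$ be the function obtained for $D_{a,b}$, and let $\Psi(t,x)=\sum_b\psi_b(t,x-hu_b)$. The summands are supported in disjoint balls. Hence $\Psi$ is $V$-Lipschitz in $x$ and $V^2$-Lipschitz in $t$.

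Let $\chi(x)=\min\{1,\max\{0,4-|x|/(hU)\}\}$. All vertices in stages 4–6 have $|x|\le3hU$, so $\chi=1$ at these vertices.

Set $\psi=0$ in stages 1, 3, 7 and 9. In stages 2 and 8, let $\psi$ be the sum of the translated functions of the selectors. In the other stages, set
$$\psi(t,x)=\begin{cases}\theta(t)\,\chi(x)P_a(0,x)&\text{in stage 4},\\ \chi(x)P_a(t,x)+\Psi(t,x-tu_a)&\text{in stage 5},\\ (1-\theta(t))\,\chi(x)P_a(h,x)&\text{in stage 6}.\end{cases}$$

These definitions agree at the boundaries of the stages. On the support of $\chi$, we have $|P_a|\le9hU^2$, so $\chi P_a$ is $11U$-Lipschitz in $x$. Thus, in stages 4–6, $\psi$ is $12U$-Lipschitz in $x$ and $9\Lambda U^2$-Lipschitz in $t$. Stages 2 and 8 inherit the bounds of the selectors, whose supports are disjoint. Finally, $\psi$ vanishes for $|x|\ge4hU$. This proves (a).

*The set $Z$ on the copies.* In stages 2 and 8, including their boundary layers, take the union of the inductive sets. In stage 5, take the inductive sets of the blocks $D_{a,b}$ together with all vertices of positive height.

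By (5), a vertex of $D_{a,b}$ has height $y_0-\psi_b(t,x_0)$. So it belongs to $Z$ exactly when it belongs to the inductive set of that copy. Hence (b) holds in these stages, and (c) holds for the selectors and the blocks $D_{a,b}$.

Now take an edge of a copy $D_{a',b}$ with $a'\ne a$. Let $v$ and $\rho$ be its velocity and rise before the map (5), and put $\bar u=u_{a'}-u_a$. Along this edge, $P_{a'}-P_a$ changes by $|\bar u|^2+2\langle\bar u,v\rangle$. The argument $x-tu_a$ of $\Psi$ changes by $\bar u+v$. The height therefore increases by at least
$$\rho+|\bar u|^2+2\langle\bar u,v\rangle-V|\bar u+v|-V^2\ \ge\ |\bar u|^2-3V|\bar u|-3V^2\ >\ 0,$$
since $|\bar u|\ge4V$. If the tail is in $Z$, the head has positive height and is also in $Z$.

*The set $Z$ on the wires.* Put the source in $Z$ when $\sigma=1$. Put the sink in $Z$ when the sink of some selector in stage 8 is in $Z$. Only selectors with first index $a$ can be true, so (d) holds. Put the interior of a wire in $Z$ when its first vertex is in $Z$ or its last vertex has positive height. It remains to check (b) and (c) on the wires.

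- In stages 1 and 9, all heights are zero. A wire that starts in $Z$ also ends in $Z$.
- In stages 3 and 4, each height on a wire is a nonnegative multiple of its last height. Suppose the wire $(a',b,c)$ starts in $Z$. Then $a'=a$ and $\sigma_1=1$, so all its heights are zero and it ends in $Z$. If the wire starts outside $Z$, then (b) and (c) follow from the sign of its last height.
- In stages 6 and 7, each height on a wire is a nonnegative multiple of its first height, and its last height is zero. This gives (b). Suppose the wire $(a',b,c)$ starts in $Z$. Then either $a'\ne a$, or $a'=a$ and $\sigma_2=1$. In both cases it ends in $Z$, which gives (c).

This proves the claim and the lemma. ∎

### A.2 Proof of Theorem 1

Take $m=1$, $\eta=\epsilon/8$, $d=\lceil4/\eta\rceil$ and $\kappa=1+\eta/4$. Fix an integer $k\ge\max\{k_0(d,1),10^5\}$. Let $\ell$ be the largest integer with $k^{(d+4)\ell}\le n$, and let $g=\lceil(1-2\eta)\ell\rceil$.

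Then $\ell=\Theta_\epsilon(\log n)$. For large $n$, the graph $H_\ell$ has at most $n$ vertices, and
$$h_\ell\le10^\ell\le n^{1/d}\le n^\epsilon\le s.$$

Since $n<N^{(1+\eta)(\ell+1)}$, we have $n^{2-\epsilon}=O_\epsilon(N^{(2-6\eta)\ell})$. Since $10^5\le N^\eta$, the budget in Lemma 5 is at least $N^{(2-3\eta)\ell-1}$. So the lemma applies for large $n$.

Here $\Gamma_\ell=(2-1/\kappa)^\ell$ and $g+g'\le(1-\eta)\ell+2$. With $x=\eta/4$,
$$\ln\frac{2-1/\kappa}{\kappa^{1-\eta}}=\ln\frac{1+2x}{(1+x)^2}+\eta\ln(1+x)\ge-x^2+\frac{\eta x}{2}=\frac{\eta^2}{16}.$$
Therefore $M>\gamma s\,(e^{\eta^2\ell/16}/4-1)\ge sn^\delta$ for some $\delta>0$ that depends only on $\epsilon$. ∎

### A.3 Proof of Theorem 2

Take $\kappa=2$. For $b>0$, let $x_b>1$ solve $x^{m-1}(x-1)=b$. Induction on the two recurrences gives
$$h_j\le2x_8^{\,j},\qquad\Gamma_j\ge x_{1/2}^{\,j-m}.$$

For each fixed $b$, we have $\ln x_b=(1+o(1))(\ln m)/m$ as $m\to\infty$. Indeed, at $x=m^{t/m}$, the expression $x^{m-1}(x-1)$ tends to $0$ for $0<t<1$ and to infinity for $t>1$. We can therefore fix $m$ with $x_{1/2}\ge x_8^{1-\epsilon/4}$. Next fix $\eta\in(0,1]$ with $4^\eta\le x_8^{\epsilon/4}$, and let $d=\lceil8/\eta\rceil$.

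Let $\ell$ be the largest integer with $2x_8^\ell\le h$, and set $g=g'=\lceil\eta\ell\rceil$. Then $h_\ell\le h$ and
$$\Gamma_\ell\,2^{-g-g'}=\Omega_\epsilon(h^{1-\epsilon/2}).$$
Choose $c$ so large that $h\ge c$ implies all of the following:
$$\ell\ge\max\{\ell_0,d(m+2)\},\qquad10^\ell\le h^c,\qquad\gamma(\Gamma_\ell2^{-g-g'}-1)\ge h^{1-\epsilon}.$$

Let $k$ be the largest integer with $k^{(d+4)\ell}\le n/2$. Since $h\le n^\delta$, we have $\ell=O_\epsilon(\delta\log n)$. A small enough $\delta\le1/(d+5)$ thus ensures that $k\ge\max\{k_0(d,m),10^5,2^{d+5}\}$ and $h\le n/2$. So $H_\ell$ can be padded to $n$ vertices and depth $h$.

Moreover, $n\le2(2k)^{(d+4)\ell}\le k^{(d+5)\ell}$. The budget in Lemma 5 is therefore
$$10^{-5\ell}N^{\ell+g-m}\ge k^{(d+7)\ell-dm}\ge k^{(d+6)\ell}\ge n^{1+\delta}.$$
The lemma gives $M\ge sh^{1-\epsilon}$. If $s\le n$, then $sh^{1-\epsilon}\le n^{1+\delta}$, so a protocol that exceeds the budget also uses at least $sh^{1-\epsilon}$ bits. ∎
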